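# Exact Inference with Many Instruments, Heterogeneity, and Small Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the jackknife score test for a weighted average of treatment effects can be made asymptotically exact. The leave-three-out test of Yap (2024) needs the first-stage regression to survive the deletion of any three observations. I replace this requirement with a computable index of the design, and show that the score has an unbiased variance estimator if and only if the index is zero. I then construct a test that needs only leverage bounded away from one in place of the leave-three-out condition. The test is exact if the instruments are weak or heterogeneity is weak. Under a separation condition weaker than Yap's, it is also exact if the index is negligible. For separated designs with many instruments, these three cases are exhaustive: otherwise no variance estimator is uniformly consistent, and no test has the power function of the score test with known variance.

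## 1 Introduction

Instrumental variable (IV) designs with many instruments often have cells with very few observations. Some judges hear only two or three cases, and fixed effects for families or court shifts can isolate a pair of observations. Saturating the regression, which helps give the estimand a causal interpretation, creates more such cells.

Yap (2024) (Y24) showed that a jackknife score test has exact asymptotic size under many weak instruments and heterogeneous treatment effects. Its leave-three-out (L3O) variance estimator requires the regression to remain well conditioned after any three observations are deleted. One small cell violates this requirement, and the available modifications are conservative in general. This leaves open whether the loss of exactness is necessary.

I answer this question with an index $\kappa_n$, which measures the weight the estimand places on directions supported on at most three observations. Section 2 explains the index through examples. Section 3 shows that an unbiased variance estimator exists exactly when $\kappa_n=0$ (Theorem 1). This can hold even if every observation lies in a cell of size two. That section also gives a test that is valid without any leave-two-out or leave-three-out condition, and exact in three cases (Theorem 2). One of these cases contains the whole setting of Y24's Theorem 2. Section 4 proves that, in separated designs, the list cannot be extended (Theorem 3).

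The results relate to three lines of work. The first is leave-out variance estimation. Kline, Saggio and Sølvsten (2020) show that all quadratic forms are unbiasedly estimable exactly when every leverage is below one. Anatolyev and Sølvsten (2023) introduce L3O estimation, with upward-biased substitutes where it fails. Kolesár, Min, Wang and Zhang (2026) establish L3O consistency under primitive conditions and with clustering. They also give a leave-two-out estimator that is conservative in general and exact when regressors are not too numerous. For independent observations, I obtain conditions for exactness that are necessary as well as sufficient.

The second is IV inference under heterogeneity (Kolesár, 2013; Evdokimov and Kolesár, 2018). In saturated designs, Boot and Nibbering (2024) remove the bias of their variance estimator when each instrument cell has at least four observations, and may be conservative otherwise. Vestre (2026) and Ding and Yap (2026) treat a fixed number of weak instruments, a case I do not cover.

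The third is unbiased estimation. Subtracting an unbiased estimate of a squared mean is a known device for U-statistics (Wang and Lindsay, 2014). The degree argument in Theorem 1 goes back to Halmos (1946). Moment matching is a standard tool for lower bounds (e.g., Lepski, Nemirovski and Spokoiny, 1999).

## 2 Challenges with Small Cells

### 2.1 Setting for a Judge Example

Suppose $K$ judges hear $c$ cases each and there are no covariates. Let $e_i=Y_i-X_i\beta_0$, where $Y_i$ is the outcome, $X_i$ the treatment and $\beta_0$ the hypothesized effect. Write $(\mu_k,R_k)$ for the mean of $(e_i,X_i)$ under judge $k$.

The jackknife score is $T=\sum_kT_k$, where $T_k=c^{-1}\sum_{i\ne j}e_iX_j$ sums over the cases of judge $k$. The mean of $T_k$ is $\theta_k=(c-1)\mu_kR_k$, and the null says that $\sum_k\theta_k=0$. We have
$$\operatorname{Var}(T)=\sum_kE[T_k^2]-\sum_k\theta_k^2 .$$
The first sum is easy to estimate. The second has degree four in the means.

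### 2.2 Issue with Small Caseloads

Let $e_i$ and $X_i$ take values in $\{-1,1\}$, with means $\mu_i,R_i$ and
$$\Pr(e_i=x,\ X_i=y)=\tfrac14(1+x\mu_i+yR_i).\tag{1}$$
For $0<\epsilon\le1/4$, draw each judge's means from one of the laws
$$\Lambda_0=\text{Uniform}\{(\pm\sqrt2\epsilon,0),(0,\pm\sqrt2\epsilon)\},\qquad \Lambda_1=\text{Uniform}\{(\pm\epsilon,\pm\epsilon)\}.\tag{2}$$
These laws share all moments of order at most three. A judge's likelihood is a polynomial of degree $c$ in the means, so the data have the same distribution under both laws when $c\le3$. Yet $\theta_k=0$ under $\Lambda_0$, while $\theta_k^2=(c-1)^2\epsilon^4$ under $\Lambda_1$.

This obstruction needs both means to vary. If $\sum_kR_k^2$ or $\sum_k\mu_k^2$ is $o(K)$, the troublesome sum is negligible.

### 2.3 Issue with Small Covariate Cells

Now let caseloads be large, but include a fixed effect for each pair of siblings. Deleting a pair makes the regression singular, so the L3O condition again fails. However, the estimand does not depend on the sibling effects, and the argument above gives no obstruction. A sharp condition must distinguish these two examples, including when judges and fixed effects are crossed and the score does not split into independent blocks.

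## 3 Valid Inference

### 3.1 Setting: Model and Asymptotic Distribution

I use the reduced-form model of Y24. The pairs $(Y_i,X_i)$, $i=1,\dots,n$, are independent. The matrix $Q=(Z,W)$ of $K$ instruments and any number of covariates is nonrandom. Let $\mathcal H$ be its column space, $P$ the projection onto $\mathcal H$, and $M=I-P$. With $e=Y-X\beta_0$, the model is
$$e=\mu+\nu,\qquad X=R+\eta,\qquad \mu,R\in\mathcal H,\qquad E[\nu]=E[\eta]=0 .$$

Let $G$ be a nonrandom $n\times n$ matrix with zero diagonal. Write $T(A)=e'AX$ for any matrix $A$, and set
$$T=T(G),\qquad \theta=E[T]=\mu'GR,\qquad V=\operatorname{Var}(T).$$
Here $T$ is Y24's $\sqrt K\,T_{LM}$. The hypothesis that the jackknife estimand $E[Y]'GR/R'GR$ equals $\beta_0$ is $\theta=0$.

Let $\|\cdot\|$ denote the Euclidean or operator norm. Define $a=GR$, $b=G'\mu$, and
$$g_n=\|G\|_F^2,\qquad r_n=\|a\|^2+\|b\|^2+g_n,\qquad \lambda_n=\|G\|^2+\max_i(a_i^2+b_i^2).$$
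The vector $a$ measures instrument strength, and $b$ measures heterogeneity under the null.

**Assumption 1.** For constants $C_0\ge2$, $0<c_0\le1/2$ and $\delta>0$:

- (a) $E[e_i^4+X_i^4]\le C_0$ for all $i$.
- (b) $\Sigma_i=\operatorname{Var}((e_i,X_i)')$ has smallest eigenvalue at least $c_0$ for all $i$.
- (c) $M_{ii}\ge\delta$ for all $i$.
- (d) $\lambda_n/r_n\to0$.

The next lemma is a version of the normality result in Y24. It holds under alternatives as well as under the null.

**Lemma 1.** *Under Assumption 1, $V\asymp r_n$ and $(T-\theta)/\sqrt V\xrightarrow{d}\mathcal N(0,1)$.*

For a set $S$ of observations, let $\mathcal H_S$ consist of the vectors in $\mathcal H$ that vanish outside $S$, and let $\Pi_S$ project onto $\mathcal H_S$. Call $S$ a *small cell* if $|S|\le3$ and $S$ is the support of a nonzero vector in $\mathcal H$. The index is
$$\kappa_n=\sum_{S\text{ a small cell}}\|\Pi_SG\Pi_S\|^2 .\tag{3}$$

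Write $D_{ij}$ and $D_{ijk}$ for the principal minors of $M$ of orders two and three. Call the design *separated* if the nonzero minors among these are bounded away from zero, uniformly in $n$. Judge designs without covariates and saturated designs are separated, with bound $1/8$.

**Remark 1.** Assumptions 1–3 of Y24 imply Assumption 1. His moment conditions and bounded means give (a) and (b). His Assumption 1(c)–(e) gives (d), since $\|G\|^2\le2\|G_LG_L'\|_F+2\|G_UG_U'\|_F$ for the triangular parts of $G$. His Assumption 2 bounds *every* $D_{ijk}$ away from zero. This implies (c), separation and the absence of small cells, so $\kappa_n=0$.

**Remark 2.** The UJIVE of Kolesár (2013) uses $G=\operatorname{diag}(M_W)^{-1}M_W-\operatorname{diag}(M)^{-1}M$, where $M_W$ annihilates $W$. Since $GW=0$, we have $\kappa_n=0$ whenever each $\mathcal H_S$ with $|S|\le3$ lies in the span of the covariates. If $Q$ has full column rank, then $g_n=\sum_i(M_{ii}^{-1}-M_{W,ii}^{-1})\ge K$. Also, $\|a\|\le\|M_WR\|/\delta$. Hence $\|a\|^2=o(r_n)$ whenever the concentration parameter $\|M_WR\|^2$ is $o(K)$. This includes weak identification, where it is $O(\sqrt K)$.

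### 3.2 Variance Estimation

**Theorem 1.** *Fix a design with $M_{ii}>0$ for all $i$. There is an estimator that is unbiased for $V$ under every distribution in the model with finite fourth moments if and only if $\kappa_n=0$.*

The test uses three estimators. Each is asymptotically an upper bound for $V$, and each is tight in a different case. They depend on a threshold $0<\tau\le\delta^2/8$. Call $i$ and $j$ *linked*, written $i\sim j$, if $M_{ii}M_{jj}-M_{ij}^2<\tau$. In particular, $i\sim i$. Below, $C$ denotes constants that depend only on $C_0,c_0,\delta$.

**Estimating one covariance.** Fix an unlinked pair $S=\{k,l\}$. For $p\notin S$, let $v^p$ be the vector with $v^p_p=1$, $v^p_S=-M_{SS}^{-1}M_{Sp}$ and zeros elsewhere. Every $x\in\mathcal H$ satisfies $x=\sum_{p\notin S}v^px_p$, because $(Mx)_S=0$. The vector $Mv^p$ vanishes on $S$, and its $p$th entry is $d_p=v^{p\prime}Mv^p=D_{klp}/D_{kl}$. Therefore
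$$\hat X_p=-\frac{\sum_{q\notin\{k,l,p\}}(Mv^p)_qX_q}{\max(d_p,\tau^2)}$$
has mean $(1-h_p)R_p$, where $h_p=(1-d_p/\tau^2)_+$. When $h_p=0$, it is the L3O prediction of $X_p$.

For $i\ne j$, estimate $\mu_iR_j$ without observations $k,l$ by
$$\hat m_{ij|kl}=\sum_{p\ne p'}v^p_iv^{p'}_je_pX_{p'}+\sum_pv^p_iv^p_je_p\hat X_p,\tag{4}$$
with sums over indices outside $S$. Its mean is $\mu_iR_j-\sum_ph_pv_i^pv_j^p\mu_pR_p$. Put
$$\hat c_{ijkl}=e_kX_l(e_iX_j-\hat m_{ij|kl})$$
if $k\not\sim l$, and $\hat c_{ijkl}=0$ otherwise. Note that $\hat c_{ijkl}=0$ unless $\{i,j\}$ and $\{k,l\}$ *overlap*, that is, share an index.

For an array $\phi_{ijkl}$ that vanishes when $i=j$ or $k=l$, define
$$U(\phi)=\sum\phi_{ijkl}\,e_iX_je_kX_l,\qquad \gamma_{klp}=h_p\sum_{i,j}\phi_{ijkl}v_i^pv_j^p,$$
$$\hat C(\phi)=\sum\phi_{ijkl}\hat c_{ijkl}+\frac12\sum_{k\not\sim l}\ \sum_{p\ne k,l}|\gamma_{klp}|\,(e_k^2X_p^2+e_p^2X_l^2).$$
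The first sum in $\hat C$ has bias $\sum\gamma_{klp}\mu_kR_l\mu_pR_p$. The mean of the second sum is at least the absolute value of this bias. Hence
$$0\le E[\hat C(\phi)]-\sum_{i,j}\sum_{k\not\sim l}\phi_{ijkl}\operatorname{Cov}(e_iX_j,e_kX_l)\le C\sum|\gamma_{klp}| .\tag{5}$$
I write $(A\otimes B)_{ijkl}=A_{ij}B_{kl}$.

**An estimator for small $\kappa_n$.** Let $G^\circ$ be $G$ with its entries on linked pairs set to zero. Part of $G-G^\circ$ can still be handled without bias.

Call a set $F$ with $|F|\ge2$ a *class* if $D_{ij}=0$ within $F$ and no member is linked to a nonmember. Distinct classes are disjoint. With $o$ the first member of $F$, define
$$u^F_j=M_{jo}/M_{oo},\qquad y^F_j=G_{oj}1\{j\in F\},\qquad \Delta^F=u^Fy^{F\prime}-y^Fu^{F\prime}.$$
Let $G^F$ equal $\Delta^F$ on $F\times F$ and zero elsewhere. Set
$$G^A=\sum_FG^F,\qquad G^B=G-G^\circ-G^A,\qquad \phi^A=\sum_FG^F\otimes\Delta^F,$$
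$$\hat V^A=\hat C\big((G^\circ+2G^A)\otimes G^\circ\big)+U(\phi^A)-\hat C(\phi^A),\qquad \hat V^B=\sum_i\big[e_i(G^BX)_i+X_i(G^{B\prime}e)_i\big]^2 .$$
The first estimator is
$$\hat V_{0,\tau}=\hat V^A+2\big(\hat V^A_+\hat V^B\big)^{1/2}+\hat V^B .\tag{6}$$

For UJIVE with small cells that come only from covariates, and small enough $\tau$, this reduces to
$$\sum_{k,l}G_{kl}e_kX_l\,(T-\hat\theta_{-kl}),\qquad \hat\theta_{-kl}=\sum_{i,j}G_{ij}\hat m_{ij|kl},$$
summed over pairs with $G_{kl}\ne0$. A missing L3O prediction does no harm here, because its coefficient $v^{p\prime}Gv^p$ is zero.

**An estimator for weak instruments.** Call $i$ and $j$ *adjacent* if $|M_{ij}|\ge\tau$. Let $N_{ij}=1$ if a path of at most three adjacencies joins them, and $N_{ij}=0$ otherwise. Let $L_{ij}=1\{i\sim j\}$, and define
$$\omega_{ijkl}=N_{ik}+(1-N_{ik})(L_{il}+L_{jk}).$$
I use uncentered products with weight $\omega$, in the spirit of Conley (1999), and $\hat c$ with weight $1-\omega$. No term of $\omega$ depends on both $j$ and $l$, so the uncentered part factors:
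$$U(\omega\,G\otimes G)=t'f,\qquad t_i=e_i(GX)_i,\qquad f_i=\sum_{k,l}\big[N_{ik}+2(1-N_{ik})L_{il}\big]G_{kl}e_kX_l .$$

Its bias is $E[t]'E[f]$, and $E[t_i]=\mu_ia_i$ is small when instruments are weak. To remain valid at every strength, I bound $\|E[t]\|$ from the data:
$$\hat a=\Big[\|GX\|^2-\sum_i(G'G)_{ii}\frac{X_i(MX)_i}{M_{ii}}\Big]_+^{1/2},\qquad \hat\Theta=\inf_{\ell\ge0}\Big\{\ell\hat a+\Big[\sum_i(|e_i|-\ell)_+^2(GX)_i^2\Big]^{1/2}\Big\}.$$
The second estimator is
$$\hat V_{1,\tau}=t'f+\hat C\big((1-\omega)\,G\otimes G\big)+\hat\Theta\|f\| .\tag{7}$$

**An estimator for weak heterogeneity.** Define $\hat V_{2,\tau}$ as $\hat V_{1,\tau}$ with $(e,X,G)$ replaced by $(X,e,G')$.

**The test.** Let $\hat r$ and $\hat\lambda$ be $r_n$ and $\lambda_n$ with $(GX,G'e)$ in place of $(a,b)$. Set $\tau_s=2^{-s}\delta^2/4$ and
$$\hat s=1+\Big\lfloor\sqrt{\log(\hat r/\hat\lambda)}\Big\rfloor,\qquad \hat V=\min_{1\le s\le\hat s}\ \min_{m\in\{0,1,2\}}\hat V_{m,\tau_s}.$$
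Reject when $T^2>z^2\hat V$, where $z$ is the $1-\alpha/2$ standard normal quantile. The only constant this requires is $\delta$, which can be read from the design.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) $\hat V/V\ge1-o_P(1)$ and $\hat V/V=O_P(1)$. Hence the rejection probability is asymptotically at most $\alpha$ when $\theta=0$, and tends to one when $|\theta|/\sqrt V\to\infty$.*

*(b) Suppose that $\min\{\|a\|^2,\|b\|^2\}=o(r_n)$, or that the design is separated and $\min\{\|a\|^2,\|b\|^2,\kappa_n\}=o(r_n)$. Then $\hat V/V\xrightarrow{p}1$, and the rejection probability is*
$$\Pr\big(|\mathcal N(\theta/\sqrt V,1)|>z\big)+o(1).\tag{8}$$

The researcher need not know which case applies. The conclusions hold along every sequence satisfying the assumptions, so they are uniform.

## 4 Power Properties

Expression (8) is the power function of the score test with known variance, which is the test that Y24 shows to be optimal among unbiased tests in his limit problem. This section shows that Theorem 2 attains (8) whenever it can be attained.

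Fix bounds $\bar a_n,\bar b_n\in[0,\infty]$. Let $\mathcal P_n$ contain all distributions in the model that satisfy Assumption 1(a)–(b) and
$$\|a\|^2\le\bar a_n,\qquad \|b\|^2\le\bar b_n,\qquad \lambda_n/r_n\le(\|G\|^2/g_n)^{1/4}.$$
The last bound makes Assumption 1(d) uniform.

**Theorem 3.** *Suppose the design is separated, Assumption 1(c) holds and $\|G\|^2/g_n\to0$. The following are equivalent.*

1. *$\min\{\bar a_n,\bar b_n,\kappa_n\}=o(g_n)$.*
2. *Some estimator satisfies $\tilde V/V\xrightarrow{p}1$ uniformly over the members of $\mathcal P_n$ with $\theta=0$.*
3. *Some test has rejection probability (8) uniformly over $\mathcal P_n$.*

*When they hold, the estimator and test of Theorem 2 have these properties.*

For UJIVE, $\|G\|\le2/\delta$, so $\|G\|^2/g_n\to0$ whenever $K\to\infty$. Statement 3 covers all tests, whether or not they are based on $T$.

To illustrate, return to the judge design with arbitrary caseloads of at least two. Let $K_c$ count the judges with $c$ cases. Then $K/2\le g_n\le K$ and $\kappa_n=K_2/4+4K_3/9$. With strength and heterogeneity unrestricted, (8) is attainable exactly when $(K_2+K_3)/K\to0$. By Remark 2, small covariate cells impose no such limit.

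## 5 Conclusion

A small cell prevents exact score inference only when the estimand puts weight on it and neither instrument strength nor heterogeneity is negligible. The proposed test remains valid in that case and, in separated designs, is exact otherwise.

The necessity result concerns separated designs and the reduced-form model with unrestricted error distributions. Further restrictions, such as normal errors, could change the boundary. I have not studied the finite-sample performance of the test.

## Appendix A: Variance Bounds

Write $r,g,\kappa$ for $r_n,g_n,\kappa_n$. All the variance estimators are homogeneous of degree two in $G$, and $\hat s$ is scale free. I therefore rescale $G$ so that $\lambda_n=1$, and Assumption 1(d) becomes $r\to\infty$.

Let $C_\tau$ denote constants of the form $C\tau^{-C}$. In this appendix, "bounded" means bounded by $C_\tau$. Each argument multiplies a fixed number of bounds, so its conclusion holds with $C$ when $\tau$ plays no role.

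I use the Efron–Stein inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). If $U$ is a square-integrable function of independent variables and $U_p$ does not depend on the $p$th one, then $\operatorname{Var}(U)\le\sum_pE(U-U_p)^2$.

Fix $\rho>0$, with $\rho=r$ unless stated otherwise.

- A *core* is a function $w$ on index tuples $J$ of fixed length whose marginals $\bar w_i=\sum_{J\ni i}|w(J)|$ are bounded. It is *light* if $\|\bar w\|^2\le C_\tau\rho$.
- A *leg* is a pair $(A,x)$, with $x\in\{e,X\}$, such that $\|A\|$ and $\|AE[x]\|_\infty$ are bounded. Its profile is $\sigma_j=\|A_{j\cdot}\|+|(AE[x])_j|$. It is *light* if $\|\sigma\|^2\le C_\tau\rho$.
- A *weight* is a product $w(J)\prod_sA^s_{j_sp_s}$ over a fixed number of legs $(A^s,x^s)$, where each $j_s$ is a specified coordinate of $J$. It is *admissible* if its core is light or at least two legs are light.

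For example, $(G,X)$ and $(G',e)$ are light legs, and $(M,X)$ and $(M,e)$ are legs.

**Lemma 2.** *(a) If $w$ is a core, $j$ is a coordinate of $J$ and $\sigma\ge0$ is bounded, then $w(J)\sigma_j$ is a core. It is light if $w$ is light or $\|\sigma\|^2\le C_\tau\rho$.*

*(b) The following operations preserve admissibility.*

- *(R1) Multiply by a bounded function of $J$, or attach another leg.*
- *(R2) Multiply by a function of $(J,p_s)$ bounded by $C_\tau|B_{jp_s}|$, and move $p_s$ into the core. Here $j$ is a core coordinate, and the rows and columns of $B$ have bounded Euclidean norms.*
- *(R3) Restrict to $p_s=p_{s'}$, and move both indices into the core.*

*Proof.* For (a), the new marginals are $\sum_j\Omega_{ij}\sigma_j$, where $\Omega_{ij}$ sums $|w(J)|$ over tuples that contain $i$ and have the specified coordinate equal to $j$. The row sums of $\Omega$ are $\bar w_i$ and its column sums are bounded. So $\|\Omega\|$ is bounded, and both claims follow.

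Rule (R1) is immediate. In (R2) and (R3), the new core is dominated by a multiple of $|w(J)A_{j'p}B_{jp}|$, where $A$ is an absorbed leg. The contribution of $i\in J$ to its $i$th marginal is at most $C_\tau\sum_{J\ni i}|w(J)|\|A_{j'\cdot}\|$, which (a) covers. By Cauchy–Schwarz, the contribution of $p=i$ is at most
$$\Big(\sum_j\bar w_jA_{ji}^2\Big)^{1/2}\Big(\sum_j\bar w_jB_{ji}^2\Big)^{1/2}.$$
This is at most $C_\tau\|A_{\cdot i}\|$. It is also at most $\sum_j\bar w_j(A_{ji}^2+B_{ji}^2)$, whose Euclidean norm over $i$ is at most $C_\tau\|\bar w\|$. Thus the new core is light if $w$ or an absorbed leg was light. Otherwise two light legs remain. ∎

**Lemma 3.** *Take an admissible weight. Let $\xi_J$ be functions of the observations in $J$ with bounded second moments, and let*
$$U=\sum_Jw(J)\,\xi_J\ {\sum}^{*}\prod_sA^s_{j_sp_s}x^s_{p_s},$$
*where $\sum^*$ runs over distinct indices $p_s$ outside $J$. Then $\operatorname{Var}(U)\le C_\tau\rho$.*

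*Proof.* I first show that, for any subset of the legs and any excluded set of fixed size,
$$\Big\|{\sum}^{*}\prod_sA^s_{j_sp_s}x^s_{p_s}\Big\|_{L^2}\le C\prod_s\sigma^s_{j_s}.\tag{9}$$
Split each $x^s$ into its mean and its error, and fix the indices of the legs that carry errors. By inclusion–exclusion over coincidences, the sum over the other indices is a fixed linear combination of products of sums $\sum_{p\notin S}\prod_{s\in I}A^s_{j_sp}E[x^s_p]$, with $|S|\le C$. Each such sum is at most $C\prod_{s\in I}\sigma^s_{j_s}$ in absolute value. This follows from the definition of the profile if $|I|=1$, and from Cauchy–Schwarz if $|I|\ge2$. Products of errors on different index sets are uncorrelated, so summing squared coefficients gives (9).

Let $w^0=|w|\prod_s\sigma^s_{j_s}$, and let $w^s$ omit the $s$th factor. By Lemma 2(a), all of these are light cores. Let $U_{[p]}$ be the sum of the terms of $U$ in which the index $p$ occurs. By Efron–Stein, it suffices to bound $\sum_pE[U_{[p]}^2]$.

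By (9) and independence, the terms with $p\in J$ have $L^2$ norm at most $C_\tau\bar w^0_p$. The squares of these bounds sum to at most $C_\tau\rho$.

The terms with $p_s=p$ add up to
$$x^s_p\sum_jA^s_{jp}\big(U^j-U^j_{[p]}\big),$$
where $U^j$ is $U$ with leg $s$ removed and $J$ restricted to $j_s=j$. The factor $x_p^s$ is independent of the sum. Since $\|A^s\|$ is bounded, the second moments total at most
$$C_\tau\sum_j\Big(E[(U^j)^2]+\sum_pE[(U^j_{[p]})^2]\Big).$$

By (9), $\|U^j\|_{L^2}\le C_\tau\bar w^s_j$. For a single $J$, the terms of $U^j$ that involve $p$ have $L^2$ norm at most
$$C_\tau|w(J)|\Big[1\{p\in J\}\prod_{s'\ne s}\sigma^{s'}_{j_{s'}}+\sum_{s'\ne s}|A^{s'}_{j_{s'}p}|\prod_{s''\ne s,s'}\sigma^{s''}_{j_{s''}}\Big].$$
The Euclidean norm of this bound over $p$ is at most $C_\tau w^s(J)$. Minkowski's inequality gives $\sum_pE[(U^j_{[p]})^2]\le C_\tau(\bar w_j^s)^2$. Summing over $j$ completes the proof. ∎

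Call an array $\phi$ *admissible* if it is a sum of a fixed number of admissible weights in the indices $i,j,k,l$. A leg at position $i$ or $k$ must carry $e$, and a leg at position $j$ or $l$ must carry $X$.

**Lemma 4.** *If $\phi$ is admissible and vanishes when $i=j$ or $k=l$, then $U(\phi)$ and $\sum\phi_{ijkl}\hat c_{ijkl}$ have variance at most $C_\tau r$.*

*Proof.* Split the sum according to which indices coincide. By (R3), and (R2) with $B=I$, each piece has admissible weights with its repeated indices in the core. No index occurs more than twice, so fourth moments suffice and Lemma 3 covers $U(\phi)$.

For $\hat c$, only overlapping pairs matter, so at least one of $k,l$ is in the core. Rules (R1) and (R2) cover the part $(1-L_{kl})e_kX_le_iX_j$. It remains to treat $e_kX_l\hat m_{ij|kl}$. Set $v^p=0$ when $k\sim l$, and note that then $|M_{kl}|\ge\delta/2$.

*One shared index.* Suppose $\{k,l\}=\{i,i'\}$ and $j\notin\{k,l\}$. The case where $j$ is shared has the same form. The index $i$ is in the core, and
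$$\hat m_{ij|kl}=X_j\sum_{p\notin\{i,i',j\}}v^p_ie_p+v^j_ie_j\hat X_j .$$
Inverting $M_{SS}$ gives $v^p_i=-M_{ip}/M_{ii}+x_1M_{ip}+x_2M_{i'p}$. The coefficients $x_1,x_2$ depend only on $(i,i')$ and are bounded by $C_\tau|M_{ii'}|$. Such a representation also holds for linked pairs. The leading term attaches a leg $(M,e)$. The other two move $i'$ into the core by (R2) and then attach such a leg.

Next,
$$v^j_i\hat X_j=-\sum_{x\in\{i,i',j\}}y_x\sum_{q\notin\{i,i',j\}}M_{xq}X_q,\qquad y_x=\frac{v^j_iv^j_x}{\max(d_j,\tau^2)},$$
with $y_x=0$ for linked pairs. For unlinked pairs,
$$\begin{aligned}|v^j_i+M_{ij}/M_{ii}|&\le C_\tau|M_{ii'}|\,(|M_{ij}|+|M_{i'j}|),\\ |v^j_{i'}|+|d_j-D_{ij}/M_{ii}|&\le C_\tau(|M_{ii'}|+|M_{i'j}|).\end{aligned}$$
Let $y^0_x$ be $y_x$ evaluated at $(v^j_i,v^j_{i'},v^j_j,d_j)=(-M_{ij}/M_{ii},0,1,D_{ij}/M_{ii})$. It depends only on $(i,j)$, is bounded by $C_\tau|M_{ij}|$, and is zero for $x=i'$. The last display gives
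$$|y_x-y^0_x|\le C_\tau\big(|M_{ij}M_{ii'}|+|M_{ij}M_{i'j}|+|M_{ii'}M_{i'j}|\big),$$
and this bound also holds for linked pairs. Rule (R2) moves $j$ into the core in the $y^0_x$ term. Split the remainder into three parts, one for each product in the bound. In each part, two uses of (R2) move $j$ and $i'$ into the core. The sum over $q$ then attaches a leg $(M,X)$.

*Two shared indices.* Both $i$ and $j$ are in the core. Each of $v^p_i,v^p_j$ is a combination of $M_{ip},M_{jp}$ with bounded coefficients that depend on $(i,j)$. The first sum in (4) therefore attaches two legs. In the second sum, (R3) moves $p$ into the core and $\hat X_p$ attaches one leg.

Lemma 3 applies to every resulting term. ∎

## Appendix B: Main Proofs

Two counts are used throughout. Since $\sum_jM_{ij}^2\le1$, each observation is linked to at most $2/\delta^2$ observations, and each row of $N$ has at most $\tau^{-6}$ ones. Linked observations are adjacent.

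**Proof of Lemma 1.** We have $T-\theta=a'\nu+b'\eta+\nu'G\eta$, so
$$V=\sum_i(a_i,b_i)\Sigma_i(a_i,b_i)'+\sum_{i<j}\operatorname{Var}(G_{ij}\nu_i\eta_j+G_{ji}\nu_j\eta_i).\tag{10}$$
The eigenvalues of $\Sigma_i$, and of the Kronecker product of $\Sigma_i$ and $\Sigma_j$, are bounded above and away from zero. Hence $V\asymp r$.

Replace the error vectors one at a time by normal vectors with the same covariances. The statistic is affine in $(\nu_i,\eta_i)$. Its coefficients have $L^4$ norm at most $C\varsigma_i$, where $\varsigma_i^2=a_i^2+b_i^2+\|G_{i\cdot}\|^2+\|G_{\cdot i}\|^2\le2$. For a function of $(T-\theta)/\sqrt V$ with three bounded derivatives, Taylor's theorem bounds the total change in expectation by a multiple of $\sum_i\varsigma_i^3/V^{3/2}\le Cr^{-1/2}$.

With normal errors, diagonalization gives $T-\theta=\sum_j\{x_j\zeta_j+y_j(\zeta_j^2-1)\}$, with independent standard normal $\zeta_j$ and $\max_j|y_j|\le C\|G\|\le C$. Each cumulant of order $m\ge3$ is $O(V)$. After standardization it is $O(V^{1-m/2})\to0$. ∎

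**Lemma 5.** *Let $\gamma$ correspond to the array $(G^\circ+2G^A)\otimes G^\circ$.*

*(a) $0\le E[\hat V^A]-\operatorname{Var}T(G-G^B)\le C\sum|\gamma_{klp}|$, and $\operatorname{Var}T(G^B)\le E[\hat V^B]\le C\|G^B\|_F^2$.*

*(b) If $\tau$ is below every nonzero $D_{ij}$ and $D_{ijk}$, then $\sum|\gamma_{klp}|\le C_\tau\sqrt{g\kappa}$ and $\|G^B\|_F^2\le C\kappa$.*

*Proof.* (a) The vector $u^F$ is orthogonal to $\mathcal H$, so $E[T(\Delta^F)]=0$ and
$$E[U(\phi^A)]=\sum_F\operatorname{Cov}\big(T(G^F),T(\Delta^F)\big).$$
Each $G^F$ is antisymmetric, so the coefficients $\gamma$ of $\phi^A$ vanish. The restriction of $\Delta^F$ to linked pairs is $G^F$. By (5),
$$E[\hat C(\phi^A)]=\sum_F\operatorname{Cov}\big(T(G^F),T(\Delta^F-G^F)\big).$$
The difference of these means is $\sum_F\operatorname{Var}T(G^F)=\operatorname{Var}T(G^A)$, because classes are disjoint. Applying (5) to the remaining term of $\hat V^A$ proves the first claim.

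In the second claim, the lower bound is Efron–Stein. The upper bound holds because $G^B$ is supported on linked pairs.

(b) Antisymmetry of $G^A$ gives $\gamma_{klp}=h_pG^\circ_{kl}\,v^{p\prime}G^\circ v^p$. Now $h_p>0$ only if $d_p=0$, in which case $v^p\in\mathcal H$.

If $v^p$ has two nonzero entries, those two indices are linked, so $v^{p\prime}G^\circ v^p=0$. Otherwise $S'=\{k,l,p\}$ is a small cell. It contains no linked pair, because $D_{kl}>0$ makes $\mathcal H_{S'}$ one-dimensional. Then
$$|v^{p\prime}G^\circ v^p|=|v^{p\prime}Gv^p|\le C_\tau\|\Pi_{S'}G\Pi_{S'}\|.$$
For any unlinked pair $S$,
$$\sum_pM_{pS}M_{SS}^{-1}M_{Sp}=2,\qquad M_{pS}M_{SS}^{-1}M_{Sp}=M_{pp}-d_p\quad(p\notin S).\tag{11}$$
So at most $4/\delta$ indices $p$ have $d_p\le\delta/2$. Cauchy–Schwarz now gives the bound on $\sum|\gamma_{klp}|$.

Every linked pair of distinct indices lies in a class, since $D_{ij}=0$ means that columns $i$ and $j$ of $M$ are proportional. Fix a class $F$ and drop its superscript. For $j\in F\setminus\{o\}$, let $x^j$ have entry $1$ at $j$, entry $-u_j$ at $o$, and zeros elsewhere. Then $x^j\in\mathcal H$ and $u'x^j=0$, so $x^{i\prime}G^Ax^j=0$. Row $o$ of $G^B$ is zero by construction. Hence
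$$x^{i\prime}Gx^j=G^B_{ij}-u_jG^B_{io}.$$
Taking $i=j$ determines $G^B_{jo}$, and the other cases then determine $G^B_{ij}$. Since $\delta\le u_j^2\le1/\delta$,
$$\sum_{i,j\in F}(G^B_{ij})^2\le C\sum_{i,j\in F\setminus\{o\}}(x^{i\prime}Gx^j)^2 .$$
The vectors $x^i,x^j$ are supported on the small cell $\{o,i,j\}$. Summing over classes gives $\|G^B\|_F^2\le C\kappa$. ∎

**Proof of Theorem 1.** If $\kappa=0$, take $\delta=\min_iM_{ii}$ and $\tau$ as in Lemma 5(b). Then $G^B=0$ and $\gamma=0$. By the calculation in Lemma 5(a), $\hat V_{0,\tau}=\hat V^A$ is unbiased.

If $\kappa>0$, there are a small cell $S$ and unit vectors $u,v\in\mathcal H_S$ with $u'Gv\ne0$. Use (1) with $\mu=\xi u$ and $R=\zeta v$, where $|\xi|,|\zeta|\le1/4$. Only the observations in $S$ have laws that depend on $(\xi,\zeta)$, and the dependence is affine. So the mean of every statistic is a polynomial in $(\xi,\zeta)$ of degree at most three. But $V=E[T^2]-\xi^2\zeta^2(u'Gv)^2$ has degree four. ∎

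**Lemma 6.** *On overlapping pairs, the array $(1-\omega)\,G\otimes G$ vanishes if $i\sim j$ or $k\sim l$. Its coefficients satisfy $\sum|\gamma_{klp}|\le C\tau g$.*

*Proof.* We have $1-\omega=(1-N_{ik})(1-L_{il}-L_{jk})$. This is nonzero only if $N_{ik}=0$ and $L_{il}=L_{jk}$. Only overlapping pairs contribute to $\gamma$, since $v_i^pv_j^p\ne0$ requires $\{i,j\}\subset\{k,l,p\}$.

*Case $L_{il}=L_{jk}=0$.* Overlap forces $j=l$, so $i\not\sim j$ and $k\not\sim l$. Only $p=i$ can contribute. Since $N_{ik}=0$, one of $i,k$ is adjacent to neither of the other two indices in $\{i,j,k\}$, and those two are unlinked. Expanding the determinant gives $D_{ijk}\ge\delta\tau-4\tau^2\ge\tau^2$. Thus $h_p=0$.

*Case $L_{il}=L_{jk}=1$.* Since $N_{ik}=0$, neither $\{i,j\}$ nor $\{k,l\}$ is an adjacent pair, and no $p$ is adjacent to both $k$ and $l$. Hence $D_{kl}\ge\delta^2/2$, and
$$|v_k^p|\le C(|M_{kp}|+\tau),\qquad |v_l^p|\le C(|M_{lp}|+\tau).$$
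The contributing pairs $(i,j)$ are $(l,k)$, $(l,p)$ with $p\sim k$, and $(p,k)$ with $p\sim l$. In each case $|v_i^pv_j^p|\le C\tau$. By (11), at most $4/\delta$ indices $p$ have $h_p>0$. Therefore
$$\sum|\gamma_{klp}|\le C\tau\sum_{i\sim l,\ j\sim k}|G_{ij}G_{kl}|\le C\tau g .\qquad\blacksquare$$

**Proof of Theorem 2.**

*Step 1: Concentration.* I show that $\hat V^A$, $\hat V^B$, $t'f$ and $\hat C((1-\omega)G\otimes G)$ have variance at most $C_\tau r$.

The matrices $G-G^\circ$, $G^A$ and $G^B$ are supported on linked pairs, have entries bounded by $C$, and have squared Frobenius norm at most $Cg$. So if $A$ is any of $G,G^\circ,G^A,G^B$, both $(A,X)$ and $(A',e)$ are light legs. The following arrays are then admissible.

- The product $A\otimes B$ of two such matrices, restricted to any overlap pattern. A shared index supplies the core.
- The array $\omega\,G\otimes G$. The factor $N_{ik}$, $L_{il}$ or $L_{jk}$ supplies the core, and (R2) handles a further factor $N_{ik}$.
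- The array $\phi^A$. For $i\in F$ we have $u^F_k=M_{ik}/M_{io}$, so $G^F_{ij}u_k^Fy_l^F$ is the light core $G^F_{ij}y^F_l/M_{io}$ with a leg $M$. The other term of $\Delta^F$ is symmetric.

Lemma 4 applies to all three.

It remains to treat the second sum in $\hat C$. For both arrays with nonzero $\gamma$, the proof of Lemma 5 and Lemma 6 give
$$|\gamma_{klp}|\le C_\tau1\{D_{klp}<\tau^2\}\sum_{i,j\in\{k,l,p\},\ i\not\sim j}G_{ij}^2 .$$
Let $q$ be the third index of such a triple. Then $D_{ijq}/D_{ij}<\tau\le\delta/2$. The smallest eigenvalue of the $\{i,j\}$ block of $M$ is at least $\tau$, so (11) gives $M_{iq}^2+M_{jq}^2\ge\tau\delta/2$. Thus $|\gamma|$ is dominated by a sum of terms $C_\tau G_{ij}^2(M_{iq}^2+M_{jq}^2)$. Each is a light core by Lemma 2, and Lemma 3 applies.

*Step 2: The estimator $\hat V_{0,\tau}$.* Let $V^A=\operatorname{Var}T(G-G^B)$ and $V^B=\operatorname{Var}T(G^B)$. Both are at most $Cr$, and $|\sqrt V-\sqrt{V^A}|\le\sqrt{V^B}$.

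By Step 1 and Lemma 5(a), the shortfalls $(V^A-\hat V^A)_+$ and $(V^B-\hat V^B)_+$ have mean at most $C_\tau\sqrt r$. Applying $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ to the cross term in (6) gives
$$E(V-\hat V_{0,\tau})_+\le C_\tau r^{3/4}.\tag{12}$$
Suppose the design is separated and $\kappa=o(r)$. For any small enough fixed $\tau$, Lemma 5 gives $V^B=o(r)$, $\hat V^B=o_P(r)$ and $\hat V^A=V^A+o_P(r)$. Hence $\hat V_{0,\tau}/V\xrightarrow{p}1$.

*Step 3: The bound on $E[t]'E[f]$.* The expression inside $\hat a$ is unbiased for $\|a\|^2$. Its first term has a constant core with two light legs, and its second term has a light core with one leg. Lemmas 2 and 3 bound its variance by $Cr$. Hence $E(\hat a-\|a\|)^2\le C\sqrt r$.

Let $\zeta$ be a unit vector with $\zeta'E[t]=\|E[t]\|$, and define
$$H(\ell)=\sum_i\zeta_i\operatorname{sign}(e_i)(|e_i|-\ell)_+(GX)_i .$$
Soft thresholding moves $e_i$ by at most $\ell$, and $e_i$ is independent of $(GX)_i$. So $E[H(\ell)]\ge\|E[t]\|-\ell\|a\|$. Lemma 3 with $\rho=1$ gives $\operatorname{Var}H(\ell)\le C$. By Cauchy–Schwarz and monotonicity, the square-root term in $\hat\Theta$ at $\ell$ is at least $H(\ell')$ for every $\ell'\ge\ell$.

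Put $C_1=C_0^{1/4}\ge\|\mu\|_\infty$. For $\ell\le C_1$, round $\ell$ up to the next multiple $\ell'$ of $r^{-1/4}$. There are at most $Cr^{1/4}$ such multiples. For $\ell>C_1$, use $\ell\hat a\ge C_1\hat a$ and $\|E[t]\|\le C_1\|a\|$. Together,
$$\|E[t]\|-\hat\Theta\le r^{-1/4}\|a\|+C_1\big|\hat a-\|a\|\big|+\max_{\ell'}\big|H(\ell')-E[H(\ell')]\big| .$$
The right side has second moment at most $C\sqrt r$.

Next,
$$f_i=\sum_kN_{ik}t_k+2\sum_lL_{il}X_l(G'e)_l-2\sum_{k,l}N_{ik}L_{il}G_{kl}e_kX_l ,$$
so $E\|f\|^2\le C_\tau r$. For any unit vector $\zeta$, the sum $\zeta'f$ has cores $(N\zeta)_k$, $(L\zeta)_l$ and $G_{kl}\sum_i\zeta_iN_{ik}L_{il}$. These are light with $\rho=1$, so $\operatorname{Var}(\zeta'f)\le C_\tau$. Choosing $\zeta$ in the direction of $E[f]$ gives $E(\|E[f]\|-\|f\|)_+^2\le C_\tau$. Since $\|E[t]\|^2\le Cr$, these bounds imply
$$E\big(\|E[t]\|\,\|E[f]\|-\hat\Theta\|f\|\big)_+\le C_\tau r^{3/4}.\tag{13}$$

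For an upper bound, $E(|e_i|-\ell)_+^2\le C_0/\ell^2$ gives
$$E[\hat\Theta^2]\le C\ell^2(\|a\|^2+\sqrt r)+Cr/\ell^2\qquad\text{for all }\ell>0 .$$
Hence $\hat\Theta=O_P(\sqrt r)$ always, and $\hat\Theta=o_P(\sqrt r)$ if $\|a\|^2=o(r)$.

*Step 4: The estimators $\hat V_{1,\tau}$ and $\hat V_{2,\tau}$.* By (5) and Lemma 6,
$$0\le E\big[t'f+\hat C((1-\omega)G\otimes G)\big]-V-E[t]'E[f]\le C\tau g .$$
With Step 1 and (13), this shows that (12) also holds for $\hat V_{1,\tau}$, and that $\hat V_{1,\tau}=O_P(r)$ for fixed $\tau$.

If $\|a\|^2=o(r)$, then $E[t]'E[f]=o(r)$ and $\hat\Theta\|f\|=o_P(r)$ for fixed $\tau$. Therefore
$$\hat V_{1,\tau}/V\le1+C\tau+o_P(1),\tag{14}$$
where $C$ does not depend on $\tau$. By symmetry, the same statements hold for $\hat V_{2,\tau}$ with $b$ in place of $a$.

*Step 5: The minimum.* Markov's inequality gives $\hat r=O_P(r)$. Also,
$$\hat r\ge r+2a'G\eta+2b'G'\nu=r-O_P(\sqrt r).$$
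Since $\sum_iE[(GX)_i^4+(G'e)_i^4]\le Cr$, we have $\hat\lambda=O_P(\sqrt r)$. At the index that maximizes $a_i^2+b_i^2$, the errors $(G\eta)_i$ and $(G'\nu)_i$ are $O_P(\|G\|)$. Hence $1/\hat\lambda=O_P(1)$. It follows that $r^{1/3}\le\hat r/\hat\lambda\le r^2$ with probability tending to one.

On this event $\hat s\le1+\sqrt{2\log r}$, and $C_{\tau_s}=r^{o(1)}$ uniformly over that range of $s$. Summing (12) over the range and over the three estimators gives $(V-\hat V)_+=o_P(r)$. Since $\hat V\le\hat V_{1,\tau_1}=O_P(r)$, part (a) follows from Lemma 1.

We also have $\hat s\xrightarrow{p}\infty$, so each fixed $\tau_s$ is included in the minimum with probability tending to one. For part (b), pass to a subsequence along which one fixed member of the minimum in the hypothesis is $o(r)$. Then Step 2, or (14) with $\tau$ arbitrarily small, gives $\hat V/V\le1+o_P(1)$. Lemma 1 gives (8). ∎

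**Proof of Theorem 3.** Since $r\ge g$, statement 1 implies the other two by applying Theorem 2 along arbitrary sequences in $\mathcal P_n$.

Suppose statement 1 fails. Pass to a subsequence with $\min\{\bar a_n,\bar b_n,\kappa\}\ge c_1g$ for some $c_1>0$. In this proof, rescale so that $\|G\|=1$ and hence $g\to\infty$. Constants may depend on $c_1$ and on the separation bound.

*Step 1: Disjoint cells.* Each observation lies in at most $C$ small cells. To see this, note first that a small cell containing two proportional columns of $M$ has all its columns proportional. Then $|M_{ij}|\ge\delta$ within the cell.

In any other small cell $\{i,j,k\}$, the null vector of the corresponding block of $M$ has entries proportional in absolute value to $\sqrt{D_{jk}},\sqrt{D_{ik}},\sqrt{D_{ij}}$. By separation these are comparable. Each row of the block therefore has an off-diagonal entry of absolute value at least $1/C$. So every small cell is connected in the graph $\{|M_{ij}|\ge1/C\}$, which has bounded degree.

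Choose small cells greedily in decreasing order of $\|\Pi_SG\Pi_S\|$, keeping them disjoint. Each chosen cell excludes at most $C$ others. This gives disjoint cells $S_m$ and unit vectors $u_m,v_m\in\mathcal H_{S_m}$ such that $\Gamma_{mm'}=u_m'Gv_{m'}$ satisfies
$$\sum_m\Gamma_{mm}^2\ge c_2g,\qquad \|\Gamma\|_F^2\le g,$$
for some $c_2>0$.

*Step 2: Two priors.* Fix $\epsilon^2=\min\{c_1/4,1/16\}$. Under prior $j\in\{0,1\}$, draw $(\xi_m,\zeta_m)$ independently from $\Lambda_j$ in (2). Set $\mu=\sum_m\xi_mu_m$ and $R=\sum_m\zeta_mv_m$, and generate the data from (1). Assumption 1(a)–(b) holds, since $\Sigma_i=I-(\mu_i,R_i)'(\mu_i,R_i)$.

The likelihood of cell $m$ has degree at most three in $(\xi_m,\zeta_m)$. Hence both priors give the data the same marginal law, denoted $\mathbb M$.

Let $B$ be any matrix with $\|B\|\le1$ and $\|B\|_F^2\le g$. The coefficients are independent across cells, bounded and centered. So under either prior, for $x\in\{\mu,R\}$,
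$$E\|Bx\|^2\le\epsilon^2g,\qquad \operatorname{Var}\|Bx\|^2\le Cg,\qquad \sum_iE(Bx)_i^4\le Cg .\tag{15}$$
With probability tending to one, therefore, $\|a\|^2,\|b\|^2\le c_1g/2$ and $\lambda_n\le g^{2/3}$. On that event the drawn distribution belongs to $\mathcal P_n$.

*Step 3: The variances differ.* Let $\bar V_j$ be the mean of $V$ under prior $j$. By (10) and (15), $\bar V_j\asymp g$. Direct calculation gives
$$E_j[\theta^2]=\epsilon^4\sum_{m\ne m'}\Gamma_{mm'}^2+j\,\epsilon^4\sum_m\Gamma_{mm}^2 .$$
Since $\bar V_j=E_{\mathbb M}[T^2]-E_j[\theta^2]$,
$$\bar V_0-\bar V_1\ge c_2\epsilon^4g,\qquad \theta=O_P(\sqrt g).\tag{16}$$

To show that $V$ concentrates, resample $(\xi_m,\zeta_m)$ and update (10) in two stages. First change $(a,b)$. With $(x_i,y_i)'=\Sigma_i(a_i,b_i)'$, this changes $V$ by at most
$$C\big(|x'Gv_m|+|y'G'u_m|+\|Gv_m\|^2+\|G'u_m\|^2\big).$$
Then change $\Sigma_i$ for $i\in S_m$. This changes $V$ by at most
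$$C\sum_{i\in S_m}\big(a_i^2+b_i^2+\|G_{i\cdot}\|^2+\|G_{\cdot i}\|^2\big),$$
evaluated at the new $(a,b)$, which has the same law as the old one. The $u_m$ are orthonormal, as are the $v_m$. With (15), the expected squared changes sum to at most $Cg$. Efron–Stein gives $V/\bar V_j\xrightarrow{p}1$ under prior $j$.

*Step 4: Statement 3 fails.* Suppose a test satisfies (8) uniformly. By Lemma 1 and Step 3, its average rejection probability under prior $j$ is $\mathbb M(|T|>z\bar V_j^{1/2})+o(1)$. The two averages are equal, so
$$\mathbb M\big(z\bar V_1^{1/2}<|T|\le z\bar V_0^{1/2}\big)\to0 .$$
After division by $\sqrt g$, this interval has bounded endpoints and, by (16), length bounded away from zero. Given the parameters, $T/\sqrt g$ is asymptotically normal, with mean $O_P(1)$ and variance bounded above and away from zero. So the probability is bounded away from zero, a contradiction.

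*Step 5: Statement 2 fails.* I move each drawn distribution onto the null. We have
$$E\|Pa\|^2=\epsilon^2\sum_m\|PGv_m\|^2\ge c_2\epsilon^2g .$$
By (15) with $B=PG$, $\|Pa\|^2\ge g/C$ with probability tending to one, and $\|Pa\|_\infty=O_P(g^{1/4})$. Define
$$\mu^*=\mu-\theta\,Pa/\|Pa\|^2 .$$
Then $\mu^*\in\mathcal H$ and $\mu^{*\prime}GR=0$. Moreover, $\|\mu^*-\mu\|=O_P(1)$ and $\|\mu^*-\mu\|_\infty=o_P(1)$.

Let $\mathbb P$ and $\mathbb P^*$ be the laws (1) with means $(\mu,R)$ and $(\mu^*,R)$. The change moves $b$ by $O_P(1)$ and each $\Sigma_i$ by $o_P(1)$, uniformly in $i$. So with probability tending to one, $\mathbb P^*$ is a null member of $\mathcal P_n$. By (10), its score variance $V^*$ satisfies $V^*/\bar V_j\xrightarrow{p}1$.

The probabilities in (1) are bounded away from zero, so
$$E^*\big[(d\mathbb P/d\mathbb P^*)^2\big]\le\exp(C\|\mu^*-\mu\|^2).$$
By Cauchy–Schwarz, $\mathbb P(\mathcal E)^2\le\exp(C\|\mu^*-\mu\|^2)\,\mathbb P^*(\mathcal E)$ for every event $\mathcal E$. Apply this to the events $\{|\tilde V/V^*-1|>\varepsilon\}$. An estimator as in statement 2 would satisfy $\tilde V/\bar V_j\xrightarrow{p}1$ under $\mathbb M$ for both $j=0$ and $j=1$. This contradicts (16). ∎

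## References

Anatolyev, S. and M. Sølvsten (2023). Testing many restrictions under heteroskedasticity. *Journal of Econometrics* 236.

Boot, T. and D. Nibbering (2024). Inference on LATEs with covariates. arXiv:2402.12607.

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Conley, T. (1999). GMM estimation with cross sectional dependence. *Journal of Econometrics* 92.

Ding, R. and L. Yap (2026). IV inference robust to weak identification and treatment effect heterogeneity. arXiv:2612.42488.

Evdokimov, K. and M. Kolesár (2018). Inference in instrumental variable regression analysis with heterogeneous treatment effects. Working paper.

Halmos, P. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics* 17.

Kline, P., R. Saggio and M. Sølvsten (2020). Leave-out estimation of variance components. *Econometrica* 88.

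Kolesár, M. (2013). Estimation in an instrumental variables model with treatment effect heterogeneity. Working paper.

Kolesár, M., P. Min, W. Wang and Y. Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Vestre, A. (2026). Inference on the TSLS estimand with weak instruments and treatment effect heterogeneity. arXiv:2606.07871.

Wang, Q. and B. Lindsay (2014). Variance estimation of a general U-statistic with application to cross-validation. *Statistica Sinica* 24.

Yap, L. (2024). Inference with many weak instruments and heterogeneity. arXiv:2408.11193.
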